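# Finite horizon control of queueing networks beyond the fluid approach: One separated continuous linear program, a continuum of convergence rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a multi-class queueing network with order $N$ initial items and processing rates of order $N$, controlled over a finite time horizon. The fluid approach approximates its optimal holding cost by $NV^*$, where $V^*$ is the value of a separated continuous linear program. We ask how close to $NV^*$ the best policy can come. We construct one feedforward job shop, with fixed routes, holding costs, initial fluid state and mean processing times, with the following property. For every $\beta\in(0,\frac15]\cup\{\frac14,\frac13,\frac12\}$ there are processing time distributions, each deterministic or symmetric on two points, for which the optimal expected cost is $NV^*+\Theta(N^\beta)$. The lower bound holds for all non-anticipating policies, and a non-preemptive policy attains it. The exponent can be transcendental when all the data are rational, and it can decrease when variances increase. The fluid problem of the example is degenerate.

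**Keywords:** Multi-class queueing networks, job shops, finite horizon control, fluid approximations, continuous linear programming, rates of convergence, random walks in cones.

## 1 Introduction

Scheduling many items on a few shared machines over a finite horizon is rarely tractable when processing times are random. The fluid approach of Weiss [17], see also Nazarathy and Weiss [14], replaces the items by fluid, solves the resulting separated continuous linear program (SCLP), and tracks the solution by a maximum pressure policy. It is justified by a limit in which initial buffer levels and processing rates are multiplied by $N$. If $V^N$ is the cost of the $N$th system and $V^*$ is the value of the SCLP, Theorem 5.1 of [17] asserts that $V^N/N\to V^*$ under the tracking policy, and that no policy has a smaller limit. It gives no rate. How far it can be improved, by any policy, is determined by the gap

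$$\Delta_N=\inf_{\text{policies}}E\,V^N-NV^*. \tag{1.1}$$

Other asymptotically optimal tracking policies were given by Bäuerle [3] and Maglaras [11]. For job shops with deterministic processing times, Bertsimas, Gamarnik and Sethuraman [4] obtain an error which is $O(1)$ on the scale of (1.1). With random processing times, uncorrected fluctuations have size $\sqrt N$, and feedback can reduce their effect. Dai and Weiss [6] obtain a logarithmic error for the makespan, and logarithmic safety stocks appear for holding costs in Gajrat, Hordijk and Ridder [10] and Meyn [13]. This suggests that with finitely many classes and bounded processing times there should be a short list of possible orders, such as $1$, $\log N$ and $\sqrt N$.

We show that no such list exists. A single SCLP is compatible with $\Delta_N=\Theta(N^\beta)$ for every

$$\beta\in(0,\tfrac15]\cup\{\tfrac14,\tfrac13,\tfrac12\},$$

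with processing times that take at most two values. We know of no earlier example of a continuum of optimal rates in a network with finitely many classes and bounded processing times.

The closest results come from other areas. Besbes, Kanoria and Kumar [5] find a continuum of regret exponents in the multisecretary problem. There the exponent is inherited from the power law behavior of a continuous distribution of types. Ajdarów [1] studies how long a strongly connected Markov decision process can keep a vector of counters, initially of size $n$, non-negative. He shows that when this time is polynomial it is $n^{k+o(1)}$ in probability, for an integer $k$; see also [2]. Our exponents $\frac13,\frac14,\frac15$ come from the same mechanism as his repeated resets of noisy counters.

The continuum needs another mechanism, which uses a breakpoint of the fluid solution and events of small probability. It rests on the classical exponent for the exit of planar Brownian motion from a wedge, due to Spitzer [16] and extended to random walks in cones by Denisov and Wachtel [8]. We prove the estimates that we need by perturbing harmonic functions, a standard method [12, 15].

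Section 2 describes the job shop and explains informally where the exponents come from. Section 3 contains the random walk estimates. Section 4 solves the fluid problem and reduces the gap to a control problem for nine counters. Section 5 proves matching lower and upper bounds. Section 6 gives consequences and states what remains open.

## 2 Example

The shop is built around nine *counters*. Six of them, $X_1,X_2,X_3,Y_1,Y_2,Z$, are called *two-sided*, and three, $D_1,D_2,D_3$, are called *terminal*. An *action* is a vector

$$a=(x_1,x_2,x_3,y_1,y_2,r,e,w)\in\{-1,0,1\}^5\times\{0,1\}^3 .$$

It adds to counter $s$ the increment $v_s(a)+\sigma_s(a)\varepsilon_s$, where the $\varepsilon_s$ are independent fair signs. The drifts are

$$\begin{gathered}v_{X_i}=x_i,\qquad v_{Y_i}=-y_i,\qquad v_Z=0,\\ v_{D_1}=y_1+y_2+3r,\qquad v_{D_2}=y_1-y_2+3r,\qquad v_{D_3}=e.\end{gathered}\tag{2.1}$$

The amplitudes $\sigma_s(a)\in[0,1]$ are chosen below, always with $\sigma_{D_1}=\sigma_{D_2}=0$. Thus every increment lies in $[-5,5]$.

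There are 26 machines: a source, a sink, a machine $M_s$ and a feeder for each counter $s$, and a follower for each two-sided counter. Number the counters $1,\dots,9$ in any order. The jobs of the $N$th system are as follows.

| Job type | Route | Processing times | Initial stock |
|---|---|---|---|
| Action $a$, one type for each $a$ | source, $M_1,\dots,M_9$, sink | $4$ at source and sink; $2+\frac15(v_s(a)+\sigma_s(a)\varepsilon_s)$ at $M_s$ | $6N$ at the source |
| Quiet | source, $M_1,\dots,M_9$, sink | $4,2,\dots,2,4$ | $199N$ at the source |
| Filler, $s$ two-sided | feeder, $M_s$, follower | $4,2,4$ | $200N$ at the feeder |
| Filler, $s$ terminal | feeder, $M_s$ | $4,2$ | $100N$ at the feeder, $100N$ at $M_s$ |
| Urgent, $s$ terminal | feeder | $4$ | $100N$ at the feeder |

Each step of each type is a class, and every action job has its own independent signs. The holding cost $c_j$ of class $j$ is the sum of the mean processing times of its remaining steps, including the current one. Urgent jobs are the exception, with holding cost $8$ rather than $4$. There are no operating costs and no arrivals, and the horizon is $T=800$. The mean processing times, and hence the SCLP, do not depend on the amplitudes.

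Fix $\lambda_1\in(0,1]$ and $\lambda_2\in[0,1]$, and define $\theta\in(0,\pi/2]$ and $p$ by

$$\cot\theta=\frac{\lambda_2}{\lambda_1},\qquad p=\frac{\pi}{2(\pi-\theta)} .\tag{2.2}$$

Every $p\in(\frac12,1]$ arises in this way. Put $x_0\equiv1$. We use three kinds of amplitude *patterns*, and attach an exponent $\beta$ to each. Amplitudes which are not listed are zero.

- **Chain($k$)**, $k=0,1,2,3$. Here $\sigma_{X_i}=|x_{i-1}|$ for $i\le k$, and $\sigma_Z=|x_k|$. The exponent is $\beta=1/(k+2)$.
- **Cone($k$)**, $k=1,2,3$. Here $\sigma_{X_i}=|x_{i-1}|$ for $i\le k$, $\sigma_{Y_i}=\lambda_i\max(w,|x_k|)$, and $\sigma_Z=r$. The exponent is $\beta=1/(4+2kp)$.
- **Root**, with $p<1$. Here $\sigma_{D_3}=1$, $\sigma_{Y_i}=\lambda_i\max(w,e)$, and $\sigma_Z=r$. The exponent is $\beta=(1-p)/4$.

The following informal account is not used in the proofs. The source must release order $N$ action jobs in order to stay busy. A two-sided counter then costs as much as its largest absolute value, because it starves either $M_s$ or the follower. A terminal counter is protected by the initial stock at $M_s$ during the first half of the horizon, and only its final deficit matters.

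Holding $X_1$ within $\pm b$ takes about $N/b$ corrections. These disturb $X_2$, which needs about $N/b^2$ corrections, and so on. In Chain($k$) the cost is therefore $b+\sqrt{N/b^k}$.

In Cone($k$) the last corrections drive a planar random walk to a distance $y\approx\sqrt{N/b^k}$. If the walk ends at distance $\delta$ from a cone of half-angle $\theta$, about $\delta$ repairs ($r=1$) are needed to restore $D_1$ and $D_2$. The repairs disturb $Z$, at a cost of $\sqrt\delta$. This cost is concave, so it pays to gamble: by setting $w=1$ the controller keeps the walk moving until it hits the cone. The gamble fails with probability about $(y/\sqrt N)^p$, and then costs $N^{1/4}$. Balancing $b$ against $N^{1/4}b^{-kp/2}$ gives the exponent. In Root the same gamble starts from $y\approx N^{1/4}$.

## 3 Preliminaries

Throughout, $C$ denotes a finite positive constant which may change from line to line. It may depend on the pattern and on $\lambda_1,\lambda_2$, but not on $N$ or on the policy. The same holds for the constants in $O(\cdot)$ and $\Theta(\cdot)$.

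### 3.1 Martingale facts

For a martingale $Z$ with $Z(0)=0$ and bounded increments, let $[Z](n)$ be the sum of its first $n$ squared increments. For a bounded stopping time $\tau$, the inequalities of Doob [9] and Davis [7] give

$$E\max_{n\le\tau}|Z(n)|\le2\sqrt{E[Z](\tau)},\qquad E\sqrt{[Z](\tau)}\le C\,E\max_{n\le\tau}|Z(n)| .\tag{3.1}$$

We also use optional skipping [9]. Suppose that infinitely many terms are selected from an i.i.d. sequence, and that each decision to select depends only on earlier terms and on a random element independent of the sequence. Then the selected terms are i.i.d. with the original law, and are independent of that random element.

### 3.2 Random walk outside a cone

By *the walk* we mean the planar random walk whose steps are uniform on $\{-1,1\}^2$. Let $\mathcal Af(z)$ be the expected change of $f$ in one step from $z$. Define the *debt* and the cone

$$\delta(z)=(\lambda_2|z_2|-\lambda_1z_1)^+,\qquad K=\{z:\delta(z)=0\}.$$

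The function $\delta$ is Lipschitz with constant $\sqrt2$, so it changes by at most $2$ in one step. The cone $K$ is convex, with half-angle $\theta$ about the positive $z_1$ axis.

Use polar coordinates $(\rho,\varphi)$, with $\varphi$ measured from the negative $z_1$ axis. The complement of $K$ is $\{\rho>0,\ |\varphi|<\alpha\}$, where $\alpha=\pi-\theta=\pi/(2p)$. Put

$$h=\rho^p\cos p\varphi,\qquad \psi=\rho^{-1/2}.$$

The function $h$ is harmonic on the slit plane $|\varphi|<\pi$. Outside $K$, with $\gamma=\alpha-|\varphi|\in(0,\alpha]$, we have $\delta=(\lambda_1^2+\lambda_2^2)^{1/2}\rho\sin\gamma$ and $h=\rho^p\sin p\gamma$. Since $\alpha<\pi$ and $p\le1$,

$$0\le h\le C\delta^p\quad\text{outside }K.\tag{3.2}$$

By Taylor's formula, $\mathcal Af(z)$ differs from $\frac12\nabla^2f(z)$ by at most a constant times the largest fourth derivative of $f$ in the disc of radius $2$ about $z$. If $|\varphi|\le\alpha$ and $\rho$ is large, this disc lies in the slit plane. As $\nabla^2\psi=\frac14\rho^{-5/2}$, we obtain at such points

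$$\mathcal A\psi\ge\tfrac1{10}\rho^{-5/2},\qquad \mathcal Ah=O(\rho^{p-4})=O(\rho^{-3}).\tag{3.3}$$

**Lemma 3.1** *There is a function $F$ on the plane such that $\mathcal AF\ge0$ and $0\le F\le C\delta^p$ everywhere, and $F\ge h-C$ outside $K$.*

**Proof.** Choose $\rho_0\ge2$ so that at points with $\rho\ge\rho_0$ and $|\varphi|\le\alpha$ the disc above lies in the slit plane and $\mathcal A(h+\psi)\ge0$. Let $f=h+\psi-(\rho_0+2)^p-1$. Set $F=f^+$ on $\{\rho>\rho_0,\ |\varphi|<\alpha\}$ and $F=0$ elsewhere. The bounds on $F$ follow from this definition and (3.2).

If $F(z)=0$, then $\mathcal AF(z)\ge0$ because $F\ge0$. If $F(z)>0$, then $\rho(z)>\rho_0+2$, so the four neighbors of $z$ lie in the slit plane and have $\rho>\rho_0$. At a neighbor outside $K$ we have $F\ge f$ by definition. At a neighbor in $K$ we have $h\le0$, so $F=0>f$. Hence $\mathcal AF(z)\ge\mathcal Af(z)\ge0$. ■

**Lemma 3.2** *For every $z$ and $N$, the walk $W$ started at $z$ has a stopping time $\zeta\le N$ with*

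$$E\sqrt{\delta(W(\zeta))}\le C\,N^{1/4-p/2}(1+|z|)^p .$$

**Proof.** In this proof we move the origin of the polar coordinates to $o=(d,0)$. The disc of radius $d\sin\theta$ about any point of $o+K$ lies in $K$. So, given a constant $\rho_1\ge2$, we can fix $d$ such that every point within distance $2$ of the complement of $K$ has $\rho\ge\rho_1$ and $|\varphi|<\alpha$. Also $\delta\le2\rho$, because $\delta(o)=0$.

Let $R=\sqrt N$. If $z\in K$, take $\zeta=0$. If $z\notin K$ and $\rho(z)\ge R-2$, then $\rho(z)\ge R/2$, and $\zeta=0$ again suffices because $p>\frac12$.

Otherwise $R>4$. Let $\zeta$ be the first time $n$ at which $W(n)\in K$, or $\rho(W(n))\ge R-2$, or $n=N$. Up to and including time $\zeta$, the walk has $\rho_1\le\rho\le R$ and $|\varphi|<\alpha$. On this region put

$$\omega=(\rho/R)^pe^{ip\varphi},\qquad H=\operatorname{Re}(2\omega-\omega^2)=|\omega|^2+2\operatorname{Re}\omega\,(1-\operatorname{Re}\omega).$$

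Since $0\le\operatorname{Re}\omega\le|\omega|\le1$, we have $(\rho/R)^{2p}\le H\le3(\rho/R)^p$. The function $H$ is harmonic, and its fourth derivatives are $O(R^{-p}\rho^{p-4})$ for $\rho\le R$. By (3.3), if $\rho_1$ is large enough, independently of $N$, then $\Phi=H+R^{-p}(1-\psi)$ satisfies $\mathcal A\Phi\le0$ at all points visited before $\zeta$. Since $2p\le2$,

$$E\frac{\rho(W(\zeta))^2}{R^2}\le E\,\Phi(W(\zeta))\le\Phi(z)\le4\Big(\frac{\rho(z)}R\Big)^p=:\eta .$$

The process $\rho(W(n))^2-2n$ is a martingale, so $E\zeta\le N\eta/2$. Markov's inequality gives

$$P(W(\zeta)\notin K)\le P\big(\rho(W(\zeta))\ge R/2\big)+P(\zeta=N)\le5\eta .$$

On this event the debt is at most $2R$, and otherwise it is zero. ■

## 4 Fluid control of the job shop

### 4.1 The finite horizon problem and the fluid solution

In [17] the $N$th system runs at speed $N$ for time $T$. Equivalently, we run it at speed $1$ for time $NT$. With $Q(t)$ the vector of buffer levels, including items in process, its cost is

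$$V^N=\frac1N\int_0^{800N}c'Q(t)\,dt .$$

Within a class, items are processed one at a time in order of arrival. A *policy* allocates machine time to classes using the observed history and an independent random seed. It knows the distributions, but learns about a processing time only by performing that step. It may idle, preempt and split machines. The fluid problem is the SCLP

$$V^*=\min\Big\{\int_0^{800}c'q(t)\,dt:\ q(t)=q(0)-\int_0^t\mathsf Ru(t')\,dt',\ \ \mathsf Au(t)\le1,\ \ u,q\ge0\Big\},$$

where $q(0)=Q(0)/N$, $\mathsf R$ is the input output matrix, and $\mathsf A$ is the machine-class incidence matrix.

Let $I(t)$ be the total idle time of the 26 machines by time $t$. For terminal $s$, let $G_s(t)$ be the time which the feeder of $s$ has spent on urgent jobs. Define

$$J(t)=I(t)+\sum_{s\text{ terminal}}\big(\min(t,400N)-G_s(t)\big).$$

Every term here is non-negative.

**Lemma 4.1** *Under every policy,*

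$$E\,V^N-NV^*=\frac1N\int_0^{800N}E\,J(t)\,dt+O(1).\tag{4.1}$$

**Proof.** In the fluid model, a unit of machine time reduces $c'q$ by $1$, or by $2$ if it is spent on urgent fluid. Therefore

$$c'q(t)\ge c'q(0)-26t-3\min(t,400).\tag{4.2}$$

The following solution gives equality for all $t$. The source processes quiet fluid and fluid of action $a=0$ at total rate $\frac14$, and this flows through to the sink. Each $M_s$ spends half its time on this stream and half on filler. The feeder of a terminal counter processes urgent fluid until time $400$, when the initial filler at $M_s$ runs out, and filler afterwards. The other feeders and the followers process filler throughout. So $V^*$ is the integral of the right side of (4.2).

In the stochastic system, completing a step of class $j$ reduces $c'Q$ by the mean processing time $m_j$, or by $2m_j$ for an urgent job. The event that the $i$th step of class $j$ has been started by time $t$ is independent of the duration of that step. By Wald's identity, $m_j$ times the expected number of completions differs by at most $4$ from the expected time allocated to class $j$. Hence

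$$E\,c'Q(t)=Nc'q(0)-26t-3\min(t,400N)+E\,J(t)+O(1).$$

Integration gives (4.1). ■

### 4.2 Reduction to a counter problem

In the *counter problem* all nine counters start at zero. A *strategy* chooses actions $a(1),a(2),\dots$ and a stopping time $\tau$, on the basis of past signs and an independent seed. Let $\xi_s(n)$ be the value of counter $s$ after $n$ steps; we also write $X_i(n)$, $Y_i(n)$ and so on. The loss is

$$L=\sum_{s\text{ two-sided}}\max_{n\le\tau}|\xi_s(n)|+\sum_{s\text{ terminal}}\xi_s(\tau)^- .$$

**Proposition 4.2** *(i) For every policy there is a strategy with $N/2\le\tau\le200N$ and $EL\le C(EV^N-NV^*+C)$.*

*(ii) For every strategy with $N\le\tau\le6N$ there is a policy, with no preemption and no splitting, such that $EV^N-NV^*\le C(EL+1)$.*

**Proof.** Call action jobs and quiet jobs *line jobs*. A line job is *released* when it leaves the source.

(i) By (4.1) there is a deterministic $t\in[798N,800N]$ with $EJ(t)\le EV^N-NV^*+C$. Let the strategy follow the action jobs released by time $t$, in order of release, breaking ties by a fixed rule.

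This is a legitimate strategy. Until the next action job is released, the shop evolves as a function of the seed and of the signs of the action jobs already released. These therefore determine whether another action job is released by time $t$, and its type. The signs of that job are fresh.

For $u\le t$, let $\ell(u)$ be the number of line jobs released, and let $\ell'(u)$ be the number which have left $M_9$. The sink has worked for at least $u-I(u)$, so

$$u-I(u)\le4\ell'(u)\le4\ell(u)\le u.\tag{4.3}$$

Let $\xi_s[u]$ be the sum of the increments of the action jobs released by time $u$. The released jobs carry $2\ell(u)+\xi_s[u]/5$ units of work for $M_s$.

Suppose that $s$ is two-sided. Its feeder has delivered at most $u/2$ units of work. Thus $u-I(u)\le2\ell(u)+\xi_s[u]/5+u/2$, which gives $\xi_s[u]\ge-5I(u)$.

In the other direction, the follower has worked for at least $u-I(u)$, so $M_s$ has spent at least $(u-I(u))/2$ on filler. It has also finished all but at most $\ell(u)-\ell'(u)\le I(u)/4$ of the released jobs, and each of those takes at most $3$. Therefore

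$$u\ge2\ell(u)+\frac{\xi_s[u]}5-\frac34I(u)+\frac{u-I(u)}2 .$$

By (4.3), $\xi_s[u]\le9I(u)$. So $|\xi_s[u]|\le9J(t)$ for all $u\le t$. At most one job of each type is released at any instant, so partial sums within a tie exceed this bound by at most $O(1)$.

Suppose that $s$ is terminal. The filler work available to $M_s$ by time $t$ is at most $200N+(t-G_s(t))/2$. Hence

$$t-I(t)\le t+\frac{\xi_s[t]}5+\frac{400N-G_s(t)}2,$$

and $\xi_s[t]\ge-5J(t)$.

Finally, by (4.3) the number of action jobs released by time $t$ is at most $200N$ and at least $(t-I(t))/4-199N\ge N/2-I(t)/4$. If it is less than $N/2$, append steps with action $0$ and fresh signs until there are $\lceil N/2\rceil$ steps. This adds at most $C(I(t)+1)$ to the loss. Thus $L\le C(J(t)+1)$.

(ii) The source releases a job at each of the times $4,8,\dots,800N$. For $i\le\tau$, job number $13(i-1)+1$ has type $a(i)$, and all other jobs are quiet. The stocks suffice because $N\le\tau\le6N$. No machine idles when it has work. Feeders process urgent jobs first. Each $M_s$ gives non-preemptive priority to line jobs, and takes them in order of release.

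We claim that line job $n$ leaves $M_s$ by time $4n+5s$. Let $m\le n$ be the first job of the uninterrupted run of line jobs at $M_s$ which contains $n$. Job $m$ waits for at most one filler. By induction on $s$, job $n$ leaves by time

$$4m+5(s-1)+2+3(n-m+1)\le4n+5s .$$

So the nine increments of job $n$ are known by time $4n+45$, before the source starts job $n+13$. The policy can therefore follow the strategy. A sign with amplitude zero is not observed, and is replaced by a private coin toss.

The source and the feeders never idle, the sink idles for $O(1)$, and $G_s(t)=\min(t,400N)$. For any other machine, let $A(u)$ be the work which has reached it by time $u$, including initial work. Its idle time by $t$ is $\sup_{u\le t}(u-A(u))^+$. The line jobs which have reached $M_s$ by time $u$ are the first $u/4+O(1)$ released.

If $s$ is two-sided, then $|A(u)-u|\le L/5+O(1)$ at $M_s$. Its idle time is thus at most $L/5+O(1)$, and its unfinished work is at most $2L/5+O(1)$. It holds at most $L/5+O(1)$ fillers, so the follower idles for at most $4L/5+O(1)$.

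If $s$ is terminal, then

$$A(u)-u\ge\tfrac12(400N-u)^++\tfrac15\xi_s(n)-O(1),$$

where $n\le\tau$ action jobs have reached $M_s$. For $u\le380N$ the right side is at least $-O(1)$, since $|\xi_s(n)|/5\le6N$. All action jobs are released by time $312N$, so for $u>380N$ we have $n=\tau$ and $\xi_s(n)\ge-L$.

Thus $J(t)\le C(L+1)$ for all $t$, and (4.1) completes the proof. ■

### 4.3 Chains of corrections

Let $\nu_i(n)=\sum_{m\le n}|x_i(m)|$ count the corrections of $X_i$. In particular $\nu_0(n)=n$.

**Lemma 4.3** *Consider Chain($k$) or Cone($k$), and let $b\ge1$.*

*(i) Let $b$ be an integer. For $i\le k$ use the threshold rule: $x_i=-\operatorname{sign}X_i$ if $|X_i|\ge b$, and $x_i=0$ otherwise. Then $|X_i|\le b$ at all times for $i\le k$, and $E\nu_k(N)\le N/b^k$.*

*(ii) Put $n_i=\frac N2(8b)^{-i}$. For every strategy with bounded $\tau\ge N/2$,*

$$P\big(L\le b,\ \nu_k(\tau)<n_k\big)\le20\,b^2/n_k .$$

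**Proof.** For $1\le i\le k$, expanding the square gives

$$X_i(n)^2=\sum_{m\le n}\big(2X_i(m-1)x_i(m)+x_i(m)^2\big)+\nu_{i-1}(n)+B_i(n),\tag{4.4}$$

where $B_i$ is the martingale with increments $2\big(X_i(m-1)+x_i(m)\big)|x_{i-1}(m)|\,\varepsilon_{X_i}(m)$.

(i) The counter $X_i$ is an integer. It moves by at most $1$ when $|X_i|<b$, and moves inward by $0$, $1$ or $2$ from $\pm b$. So $|X_i|\le b$. Taking expectations in (4.4) gives $(2b-1)E\nu_i(N)\le E\nu_{i-1}(N)$.

(ii) Fix $1\le i\le k$. We show that the event

$$\{L\le b,\ \nu_{i-1}(\tau)\ge n_{i-1},\ \nu_i(\tau)<n_i\}$$

has probability at most $128b^2/n_{i-1}$. We may assume $n_{i-1}\ge4b^2$.

Let $\zeta$ be the first $n$ with $\nu_{i-1}(n)\ge n_{i-1}$, or $|X_i(n)|>b$, or $n=\tau$. Then $EB_i(\zeta)^2\le16b^2(n_{i-1}+1)\le32b^2n_{i-1}$. On the event in question, (4.4) gives

$$B_i(\zeta)\le b^2+2bn_i-n_{i-1}\le-n_{i-1}/2 .$$

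Chebyshev's inequality gives the stated bound. Since $\nu_0(\tau)\ge n_0$, the lemma follows by summing over $i$, using $\sum_{i=1}^k1/n_{i-1}\le1/(7n_k)$. ■

### 4.4 The cost of the debt

Consider Cone($k$) or Root. Call a step *active* if $\max(w,|x_k|)=1$, respectively $\max(w,e)=1$. Among the first $n$ steps, let $\nu(n)$ be the number of active ones, and let $U(n)$ be the number with $r=1$. Thus $[Z]=U$. Let $W(n)$ be the sum of the pairs $(\varepsilon_{Y_1},\varepsilon_{Y_2})$ over the active steps. By (2.1),

$$\begin{aligned}D_1+Y_1+Y_2&=\lambda_1W_1+\lambda_2W_2+3U,\\ D_2+Y_1-Y_2&=\lambda_1W_1-\lambda_2W_2+3U.\end{aligned}\tag{4.5}$$

Hence $\delta(W(\tau))\le3U(\tau)+L$, and Davis's inequality (3.1) gives

$$E\sqrt{\delta(W(\tau))}\le C(EL+1).\tag{4.6}$$

Regard all steps after $\tau$ as active. By optional skipping, $W(n)=\widehat W(\nu(n))$, where $\widehat W$ is a copy of the walk started at $0$ which is independent of the signs of $D_3$. Put

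$$\mathcal E_m=\{\widehat W_1(m)\le-\sqrt m,\ |\widehat W_2(m)|\le\sqrt m\}.$$

By the central limit theorem, $P(\mathcal E_m)\ge0.1$ for all large $m$.

**Lemma 4.4** *For every $\eta>0$ there is a constant $C_\eta$ with the following property. If a strategy has $\tau\le200N$, and $P(\mathcal E_m,\ \nu(\tau)\ge m)\ge\eta$ for an integer $m$ with $C_\eta\le m\le N$, then*

$$m^{p/2}N^{1/4-p/2}\le C_\eta(EL+1).$$

**Proof.** Fix $\Gamma$ with $\Gamma^2\ge6400$ and $\Gamma^2\ge1600/\eta$. Let $\zeta_1$ be the first $n$ with $\nu(n)=m$ or $n=\tau$. Let $\zeta_2$ be the first $n$ with $\delta(W(n))\ge\Gamma\sqrt N$ or $n=\tau$.

The process $W$ is a martingale with $E|W(\tau)|^2\le400N$. By the maximal inequality, the debt reaches $\Gamma\sqrt N$ by time $\tau$ with probability at most $800/\Gamma^2\le\eta/2$. So with probability at least $\eta/2$, the event $\mathcal E_m$ occurs and $W(\zeta_1\wedge\zeta_2)=\widehat W(m)$. This point has $|\varphi|\le\pi/4$ and $\rho\ge\sqrt m$. For large $m$, the function $F$ of Lemma 3.1 is at least $m^{p/2}/2$ there.

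The process $F(W(n))$ is a non-negative submartingale, and $\delta(W(\zeta_2))\le2\Gamma\sqrt N$. Therefore

$$\frac\eta4m^{p/2}\le EF(W(\zeta_2))\le C\,E\,\delta(W(\zeta_2))^p\le C\big(2\Gamma\sqrt N\big)^{p-1/2}E\sqrt{\delta(W(\zeta_2))}.\tag{4.7}$$

If $\delta(W(\zeta_2))<\Gamma\sqrt N$, then $\zeta_2=\tau$. Otherwise, conditionally on the past at $\zeta_2$, Chebyshev's inequality shows that $\delta(W(\tau))\ge\Gamma\sqrt N/2$ with probability at least $1-3200/\Gamma^2\ge\frac12$. The two cases together give

$$E\sqrt{\delta(W(\zeta_2))}\le4E\sqrt{\delta(W(\tau))}.$$

Combine this with (4.7) and (4.6). ■

## 5 The exact order of the gap

**Theorem 5.1** *Consider the job shop of Section 2 with one of the patterns Chain($k$), Cone($k$) or Root, and let $\beta$ be the exponent of the pattern. There is a constant $C$ such that for all large $N$:*

*(i) Every policy satisfies $EV^N\ge NV^*+N^\beta/C$.*

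*(ii) Some policy with no preemption and no splitting satisfies $EV^N\le NV^*+CN^\beta$.*

**Proof.** (i) By Proposition 4.2(i), it is enough to prove $EL+1\ge N^\beta/C$ for every strategy with $N/2\le\tau\le200N$. Put $b=100(EL+1)$, so that $P(L>b)\le0.01$. Let $n_k$ be as in Lemma 4.3.

*Chain($k$).* If $n_k\ge80b^2$, Lemma 4.3(ii) gives $P(\nu_k(\tau)\ge n_k)\ge\frac12$. Here $[Z]=\nu_k$, so (3.1) gives $\sqrt{n_k}\le Cb$. Thus $n_k\le Cb^2$ in either case, which means $N\le Cb^{k+2}$.

*Cone($k$).* We may assume $b\le N^\beta$. Since $(k+2)\beta<1$, the ratio $n_k/b^2$ then tends to infinity, uniformly over such strategies. By Lemma 4.3(ii) and $\nu\ge\nu_k$, we have $P(\nu(\tau)\ge n_k)\ge0.98$ for large $N$. Lemma 4.4 applies with $m=\lfloor n_k\rfloor$ and $\eta=0.08$, and gives

$$(N/b^k)^{p/2}N^{1/4-p/2}\le Cb .$$

Hence $N^{1/4}\le Cb^{1+kp/2}$, that is, $N^\beta\le Cb$.

*Root.* We may assume $EL\le N^{1/4}$, so that $P(L>\sqrt N)\le N^{-1/4}$. Let $S(n)$ be the sum of the first $n$ signs of $D_3$, and let

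$$\mathcal G=\{S(n)\le-2\sqrt N\ \text{ for all }N/2\le n\le200N\}.$$

By Donsker's theorem there is $\eta_0>0$ with $P(\mathcal G)\ge\eta_0$ for large $N$. On $\mathcal G\cap\{L\le\sqrt N\}$,

$$\nu(\tau)\ge\sum_{n\le\tau}e(n)=D_3(\tau)-S(\tau)\ge\sqrt N .$$

The events $\mathcal G$ and $\mathcal E_m$ are independent. So for large $N$, Lemma 4.4 applies with $m=\lfloor\sqrt N\rfloor$ and $\eta=\eta_0/20$. It gives $N^{(1-p)/4}\le C(EL+1)$.

(ii) By Proposition 4.2(ii), it is enough to find a strategy with $N\le\tau\le6N$ and $EL\le CN^\beta$. Components of the action which we do not specify are zero. Now let $b=\lceil N^\beta\rceil$.

*Chain($k$).* Use the threshold rule for $\tau=N$ steps. By Lemma 4.3(i) and (3.1),

$$EL\le kb+2\sqrt{N/b^k}\le CN^\beta .$$

*Cone($k$) and Root.* The following rules are used at every step.

- Take $y_i=\operatorname{sign}Y_i$ if $|Y_i|\ge1$, and $y_i=0$ otherwise. This keeps $|Y_i|\le2$.
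- In Cone($k$), use the threshold rule. This keeps $|X_i|\le b$.
- In Root, take $e=1$ exactly when $D_3=0$. This keeps $D_3$ a non-negative integer.

The components $w$ and $r$ are chosen in three phases.

*Phase 1* consists of $N$ steps with $w=r=0$. In Cone($k$), Lemma 4.3(i) gives $E\nu(N)\le N^{1-k\beta}$. In Root we have $D_3=S+\nu$ during this phase, and $\nu$ increases only when $D_3=0$. Hence $\nu(N)\le1+\max_{n\le N}|S(n)|$ and $E\nu(N)\le1+2\sqrt N$. In both cases $E|W(N)|^2=2E\nu(N)$.

*Phase 2* has $w=1$ and $r=0$, so all its steps are active. It lasts for the stopping time $\zeta\le N$ of Lemma 3.2, for the walk started at $W(N)$. Let $\delta_*=\delta(W(N+\zeta))$, and note that $\delta_*\le4N$. Lemma 3.2 and Jensen's inequality give

$$E\sqrt{\delta_*}\le CN^{1/4-p/2}\big(1+E\nu(N)\big)^{p/2}\le CN^\beta .\tag{5.1}$$

The last step uses $\frac14-\frac{kp}2\beta=\beta$ for Cone($k$), and $\frac14-\frac p4=\beta$ for Root.

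*Phase 3* consists of $\lceil\delta_*\rceil$ steps with $r=1$ and $w=0$, after which we stop. Thus $N\le\tau\le6N$ and $U(\tau)=\lceil\delta_*\rceil$. The debt grows by at most $2$ in a step, so $\delta(W(\tau))\le3U(\tau)$. Both right sides in (4.5) are then non-negative at time $\tau$, and so $D_1(\tau),D_2(\tau)\ge-4$.

The counter $Z$ moves only in Phase 3. Applying (3.1) conditionally at the start of that phase gives $E\max_{n\le\tau}|Z(n)|\le2+2E\sqrt{\delta_*}$. Altogether

$$EL\le3b+14+2E\sqrt{\delta_*},$$

which is at most $CN^\beta$ by (5.1). ■

**Corollary 5.2** *For every $\beta\in(0,\frac15]\cup\{\frac14,\frac13,\frac12\}$, the job shop of Section 2 has processing time distributions for which $\Delta_N=\Theta(N^\beta)$. Each distribution is deterministic or symmetric on two points of $[1,4]$, and the SCLP is the same for all $\beta$.*

**Proof.** The Chain patterns give $\frac12,\frac13,\frac14,\frac15$. As $p$ ranges over $(\frac12,1]$, Cone(1) gives $[\frac16,\frac15)$ and Cone(2) gives $[\frac18,\frac16)$. As $p$ ranges over $(\frac12,1)$, Root gives $(0,\frac18)$. ■

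## 6 Consequences and open questions

**Rational data can give a transcendental rate.** Take Cone(1) with $\lambda_1=1$ and $\lambda_2=\frac12$. All processing times, probabilities and costs are rational, while

$$\beta=\Big(4+\frac{\pi}{\pi-\arctan2}\Big)^{-1}=0.1803\ldots$$

The number $e^{2i\theta}=(-3+4i)/5$ is algebraic and is not a root of unity, so $\theta/\pi$ is irrational. By the Gelfond–Schneider theorem, $e^{i\pi x}$ is transcendental for every irrational algebraic $x$. Hence $\theta/\pi$ is transcendental, and so is $\beta$.

**More variability can improve the rate.** Take Cone(1) with $\lambda_2=1$. Increasing $\lambda_1$ increases the variances of some processing times on one machine, and changes nothing else. As $\lambda_1$ increases through $(0,1]$, the exponent decreases strictly, from the limiting value $\frac15$ to $\frac3{16}$.

**Tracking a fluid solution can miss the optimal rate.** Suppose that a policy releases only quiet jobs and jobs of action $0$, as the fluid solution in Lemma 4.1 does. In the strategy of Proposition 4.2(i), one of $X_1$, $Z$, $D_3$ is then a simple random walk. The event that it stays below $-2\sqrt N$ from step $N/2$ to step $200N$ shows that $EV^N-NV^*\ge\sqrt N/C$ for large $N$, in every pattern. This applies to the maximum pressure policy of [17] built on that fluid solution, because the source classes of the other actions never have positive pressure.

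The construction uses exactly balanced machines, an SCLP with many optimal solutions, and a mixture of deterministic and random steps. We make no claim about non-degenerate fluid problems, or about networks in which every processing time is random. We also do not know whether some network with bounded i.i.d. processing times has an exponent in $(\frac15,\frac12)$ other than $\frac14$ and $\frac13$.

## References

[1] Ajdarów, M. (2025) Efficient analysis of polynomial asymptotic estimates for VASS MDPs. arXiv:2503.05006.

[2] Ajdarów, M. (2026) Polynomial VASS MDPs. arXiv:2611.04082.

[3] Bäuerle, N. (2000) Asymptotic optimality of tracking policies in stochastic networks. *Annals of Applied Probability* **10**, 1065–1083.

[4] Bertsimas, D., Gamarnik, D. and Sethuraman, J. (2003) From fluid relaxations to practical algorithms for high-multiplicity job-shop scheduling: The holding cost objective. *Operations Research* **51**, 798–813.

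[5] Besbes, O., Kanoria, Y. and Kumar, A. (2022) Dynamic resource allocation: Algorithmic design principles and spectrum of achievable performances. arXiv:2205.09078.

[6] Dai, J.G. and Weiss, G. (2002) A fluid heuristic for minimizing makespan in job shops. *Operations Research* **50**, 692–707.

[7] Davis, B. (1970) On the integrability of the martingale square function. *Israel Journal of Mathematics* **8**, 187–190.

[8] Denisov, D. and Wachtel, V. (2015) Random walks in cones. *Annals of Probability* **43**, 992–1044.

[9] Doob, J.L. (1953) *Stochastic Processes*. Wiley, New York.

[10] Gajrat, A., Hordijk, A. and Ridder, A. (2003) Large-deviations analysis of the fluid approximation for a controllable tandem queue. *Annals of Applied Probability* **13**, 1423–1448.

[11] Maglaras, C. (2000) Discrete-review policies for scheduling stochastic networks: Trajectory tracking and fluid-scale asymptotic optimality. *Annals of Applied Probability* **10**, 897–929.

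[12] Menshikov, M., Popov, S. and Wade, A. (2017) *Non-homogeneous Random Walks*. Cambridge University Press.

[13] Meyn, S.P. (2005) Dynamic safety-stocks for asymptotic optimality in stochastic networks. *Queueing Systems* **50**, 255–297.

[14] Nazarathy, Y. and Weiss, G. (2009) Near optimal control of queueing networks over a finite time horizon. *Annals of Operations Research* **170**, 233–249.

[15] Popov, S. (2021) *Two-Dimensional Random Walk*. Cambridge University Press.

[16] Spitzer, F. (1958) Some theorems concerning 2-dimensional Brownian motion. *Transactions of the American Mathematical Society* **87**, 187–197.

[17] Weiss, G. (2005) Finite horizon control of processing networks via fluid approach: Separated continuous linear programs, infinite virtual buffers and maximum pressure policies. Preprint, University of Haifa.
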